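# An Exponential Lower Bound for Decompositions of Cost-Based Shorter Path Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellmann's filtering algorithms for shorter path constraints come with a simple refinement: set the costs of the required edges to zero and charge them to the objective bound. In a dedicated propagator, this step is essentially free. We show that it is exponentially expensive for unit propagation. There are undirected graphs with $n$ nodes and costs in $\{0,1\}$ on which every CNF decomposition that detects all failures of the refined bound has size $2^{\Omega(n^{1/13}/\log^2 n)}$, whatever auxiliary variables it uses. The same holds for directed graphs and, with a smaller exponent, for unit costs and maximum degree three. In contrast, for polynomially bounded non-negative integer costs, polynomial size suffices without the refinement, and it suffices even for generalized arc-consistency on acyclic graphs. The lower bounds are unconditional.

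**Keywords:** shorter path constraints, relaxed consistency, decomposition, unit propagation, monotone circuits

## 1 Introduction

Routing and crew scheduling models often ask for a path whose cost stays below a bound while other constraints forbid or enforce some of its edges. Reduction rules for constrained path problems go back to Aneja et al. [3]. Sellmann [11] formalized the task as the *shorter path constraint*. Since generalized arc-consistency (GAC) is NP-hard for this constraint, he introduced two relaxations, $L_1$ and the weaker $L_2$, and gave efficient filtering algorithms for them.

Both relaxations look at the required edges one at a time. To compensate, [11, Sections 4 and 5] recommends making these edges free and lowering the bound by their total cost. The first shortest-path computation of either algorithm then yields the cost of the required edges plus the cheapest way of adding a path to them. We call this value $L^+$.

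A propagator need not be implemented as an algorithm. One may instead decompose the constraint into clauses and leave the filtering to unit propagation, which makes it available to any SAT solver. This works well for decision diagrams [1], whereas for cost-bounded paths in general digraphs, de Uña et al. [6] developed a dedicated propagator that generates explanations. We ask how much of the filtering in [11] a decomposition of polynomial size can achieve.

The closest earlier work is that of Bessiere et al. [4], who showed that propagators have small decompositions exactly when they have small monotone circuits. With Razborov's lower bound for matching [10], this rules out small GAC decompositions of AllDifferent. Cavalar et al. [5] raised the bound for matching to $2^{n^{\Omega(1)}}$ and extended it to the odd factor problem, which is solvable in logarithmic space. Shortest paths, however, are a standard example of what monotone circuits do well. For every *fixed* set of required edges and small costs, the Bellman–Ford recursion gives a small monotone circuit for $L^+$. To our knowledge, no superpolynomial lower bound was known for this relaxation.

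We prove that exponential size is necessary once the required set varies. The result covers every decomposition that is at least as strong as $L^+$, so it cannot be avoided by moving to a tighter relaxation.

In Section 2, we review decompositions and monotone circuits. In Section 3, we define the relaxations and observe that $L_1$ has small decompositions. Section 4 contains the lower bound for undirected graphs and its consequence for tree search. In Section 5, we treat acyclic and general directed graphs.

## 2 Definitions and General Observations

Let $G=(V,E,c)$ be a directed or undirected graph with $n$ nodes, $m$ edges, source $v_1$ and sink $v_n$. Throughout, costs are non-negative integers bounded by a polynomial in $n$. A simple path from $v_1$ to $v_n$ is *admissible* if its cost is below a given bound $B$. The shorter path constraint has a binary variable $X_f$ for each edge $f$, and it holds iff the edges with value 1 form an admissible path.

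A *domain* is a pair $D=(req,pos)$ with $req\subseteq pos\subseteq E$. It fixes $X_f=1$ for $f\in req$ and $X_f=0$ for $f\notin pos$. We identify a path $P$ with the domain $(P,P)$. A *relaxation* $L$ maps $D$ to a lower bound on the cost of the simple source-sink paths $P$ with $req\subseteq P\subseteq pos$. All relaxations considered here are non-decreasing as the domain shrinks. A domain is *relaxed $L$-consistent* if fixing any one variable to any remaining value leaves $L$ below $B$ [11].

### 2.1 Decompositions

**Definition 1.** *A* decomposition *is a CNF formula $\varphi$ over the $X_f$ and arbitrary auxiliary variables whose models project exactly onto the admissible paths. Its size $|\varphi|$ is the number of literal occurrences. It* captures *$L$ if unit propagation derives a conflict from every domain $D$ with $L(D)\ge B$.*

Capturing is a weak demand, as it asks only for the detection of failure. If unit propagation achieves relaxed $L$-consistency, then $\varphi$ captures $L$.

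### 2.2 Monotone Circuits

We present a domain to a circuit by two bits per edge, $[f\in pos]$ and $[f\notin req]$. The gates of a *monotone circuit* are input bits, constants, and binary AND and OR gates. Its size is the number of gates.

**Definition 2.** *A monotone circuit* checks *$L$ if it outputs 1 on every admissible path and 0 on every domain $D$ with $L(D)\ge B$.*

The next two lemmas are essentially due to [4]. The extension to search trees uses Kullmann's hierarchy of generalized unit propagation [8]. A *search tree* may branch on any variable of $\varphi$, and unit propagation must derive a conflict at each of its leaves.

**Lemma 1.** *Let $\varphi$ be a decomposition for which every domain with $L(D)\ge B$ has a search tree with at most $\tau$ leaves. Then a monotone circuit of size $(|\varphi|+m)^{O(1+\log\tau)}$ checks $L$.*

**Proof:** For a set $\Lambda$ of literals, let $Q_{-1}(\Lambda)$ state that $\Lambda$ contains two complementary literals or the negations of all literals of a clause. For $j\ge0$, close $\Lambda$ under the rule "add $\neg l$ if $Q_{j-1}(\Lambda\cup\{l\})$", and let $Q_j(\Lambda)$ state that the closure satisfies $Q_{-1}$. Each $Q_j$ is monotone in $\Lambda$ and implies that $\varphi\wedge\Lambda$ is unsatisfiable. The closure is reached after $O(|\varphi|+m)$ rounds, so $Q_j$ has a monotone circuit of size $(|\varphi|+m)^{O(j+1)}$.

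A search tree for $\Lambda$ with fewer than $2^{j+1}$ leaves implies $Q_j(\Lambda)$. For one leaf, this holds because the rule subsumes unit propagation. Otherwise, one branch $l$ at the root has fewer than $2^j$ leaves. By induction the rule adds $\neg l$, and we apply induction to the other branch.

The literals asserted by a domain correspond to its zero bits. Hence the dual of the circuit for $Q_{\lfloor\log_2\tau\rfloor}$ checks $L$. □

**Lemma 2.** *If a monotone circuit of polynomial size decides whether $L(D)<B$, then unit propagation achieves relaxed $L$-consistency on some decomposition of polynomial size.*

**Proof:** For each variable and value, take a copy of the circuit in which the bit for the opposite value is set to 0. Write clauses that propagate zeros from the inputs to the output, and a clause that removes the value when the output is 0. Every admissible path satisfies these clauses when the gates take their actual values. Finally, add any polynomial-size CNF encoding of the constraint. □

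## 3 Shorter Path Relaxations

Let $\pi(pos)$ be the set of simple source-sink paths in $pos$, and let $\min\emptyset=\infty$.

**Definition 3.** *Let $c_D$ be the least cost of a path in $\pi(pos)$, and let $c_D(f)$ be the least cost of a source-sink walk in $pos$ that uses $f$. We set*

$$L_1(D):=\max\big(\{c_D\}\cup\{c_D(f)\mid f\in req\}\big),$$

$$L^+(D):=cost(req)+\min\{cost(P\setminus req)\mid P\in\pi(pos)\}.$$

A cheapest walk through $f$ need not visit any node more than twice, so $L_1$ is the relaxation of [11], evaluated in the subgraph $pos$. With the refinement, both algorithms of [11] fail whenever $L^+(D)\ge B$. A decomposition that matches either of them must therefore capture $L^+$. Without the refinement, a routine construction suffices.

**Proposition 1.** *Unit propagation achieves relaxed $L_1$-consistency on a decomposition of polynomial size.*

**Proof:** Consider the statements "$pos$ contains a walk from $u$ to $v$ with at most $i$ edges and cost at most $b$", for $i\le n$ and $b\le n\|c\|_\infty$. The Bellman–Ford recursion computes them by a monotone circuit of polynomial size. From them we obtain $[c_D<B]$ and $[c_D(f)<B]$. Now apply Lemma 2 to

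$$[c_D<B]\wedge\bigwedge_{f\in E}\big([f\notin req]\vee[c_D(f)<B]\big).\qquad\square$$

## 4 Decompositions on Undirected Graphs

**Theorem 1.** *For infinitely many $n$, there is a shorter path constraint on an undirected graph with $n$ nodes and costs in $\{0,1\}$ such that every monotone circuit that checks $L^+$, and every decomposition that captures $L^+$, has size $2^{\Omega(n^{1/13}/\log^2n)}$.*

We describe the instances, establish four lemmas, and then prove the theorem.

### 4.1 The Instances

Let $q$ be a sufficiently large integer. All asymptotics refer to $q\to\infty$. We set

$$N:=q^{13},\quad k:=q^3,\quad K:=k+1,\quad d:=\lfloor q/\ln^2q\rfloor,\quad \varepsilon:=q^{-18d},\quad \rho:=\frac{k}{4N}.$$

Note that $d\ln q=o(q)$.

The graph has a set $W$ of $2N$ disjoint edges $e=\{a_e,b_e\}$ of cost 1, called *tolls*, and two further nodes $v_1$ and $v_n$. Its other edges have cost 0 and are called *links*. They are $\{v_1,a_e\}$, $\{b_e,v_n\}$ and $\{b_e,a_f\}$ for all distinct $e,f\in W$. Thus $n=4N+2$. The bound is $B:=N+1$. We use only the following two kinds of inputs.

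*Admissible paths.* Let $S\subseteq W$ with $|S|=N$. An *ordering* of $S$ is a bijection $\sigma:\{1,\dots,N\}\to S$, viewed as a set of pairs $(p,e)$ of a *position* and a toll. It stands for the admissible path

$$(v_1,a_{\sigma(1)},b_{\sigma(1)},\dots,a_{\sigma(N)},b_{\sigma(N)},v_n).$$

*Failing domains.* Let $\Sigma:=\{0,\dots,k\}\times\{-1,0,1\}$. A *table* $y\in\Sigma^W$ has an entry $y_e=(\lambda_e,\theta_e)$ for every toll. Together with a set $R\subseteq W$, it assigns *heights* to the nodes:

$$h(v_1)=0,\qquad h(v_n)=k,\qquad h(a_e)=\lambda_e,$$

$$h(b_e)=\begin{cases}\lambda_e+\theta_e&\text{if } e\notin R\text{ and }0\le\lambda_e+\theta_e\le k,\\ \lambda_e&\text{otherwise.}\end{cases}$$

In the domain $D(R,y)$, the required set is $R$. The possible set consists of all tolls and of all links whose ends have equal height. Along a possible path, the height changes only on tolls outside $R$, and by at most 1 on each. Therefore,

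$$L^+(D(R,y))\ge|R|+k\ge B\qquad\text{whenever }|R|>N-k.$$

Assume from now on that a monotone circuit with at most $2^{d-1}$ gates outputs 1 on all orderings and 0 on all domains $D(R,y)$ with $|R|>N-k$. We derive a contradiction.

The idea is to choose $R\subseteq S$ at random so that $H:=S\setminus R$ has fewer than $k$ elements. A path through $S$ can gain height only on $H$, so it cannot climb to the sink. However, the behavior of the circuit on orderings depends only on $S$, and its behavior on tables depends only on $R$. Neither set alone reveals $H$. This lets us walk from the output to an input while maintaining a small piece of a path that appears to climb correctly. The walk follows the pattern of lifting arguments for monotone circuits [7]. The new ingredient is the use of $H$ as a random set from both sides.

To describe a correct climb, split the positions into *blocks* of $q$ consecutive positions.

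**Definition 4.**

- *A* step *of a function $\ell:\{0,\dots,N\}\to\{0,\dots,k\}$ is a position $p$ with $\ell(p)\neq\ell(p-1)$. We call $\ell$ a* profile *if $\ell(0)=0$, $\ell(N)=k$, every step changes the value by $\pm1$, and every block contains at most one step.*
- *Let $\alpha$ be a set of pairs. Two profiles* agree on $\alpha$ *if they coincide at $p-1$ and at $p$ for all $(p,e)\in\alpha$.*
- *Given $R$, a table* follows $\ell$ on $\alpha$ *if $h(a_e)=\ell(p-1)$ and $h(b_e)=\ell(p)$ for all $(p,e)\in\alpha$.*

Profiles exist, since there are more than $k$ blocks.

### 4.2 Removing Exceptional Inputs

The *density* of a set of orderings of $S$, or of a set of tables, is its probability under the uniform distribution. A *pattern* $\beta$ prescribes the entries of at most $d$ tolls, and $[\beta]$ is the set of tables that extend it. The number of pairs of a gate and a pattern is at most

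$$2^d(2N|\Sigma|+1)^d\le q^{17d}.\tag{1}$$

For orderings we use the notion of spreadness known from sunflower lemmas [2].

**Definition 5.** *A set $\alpha$ of at most $d$ pairs is a* core *of a set $\mathcal P$ of orderings if there is a non-empty* witness *$\Omega\subseteq\mathcal P$ whose members all contain $\alpha$ and such that, for uniform $\sigma\in\Omega$,*

$$\Pr[\gamma\subseteq\sigma]\le(6/N)^{|\gamma|}\quad\text{for every set of pairs }\gamma\text{ disjoint from }\alpha.\tag{2}$$

A core of $\mathcal P$ is also a core of every superset of $\mathcal P$.

**Lemma 3.** *Let $|S|=N$ and $|R|>N-k$. For every gate $g$, there are a set $\mathcal P_g$ of orderings of $S$ that depends only on $S$, and a set $\mathcal Y_g$ of tables that depends only on $R$, such that:*

1. *The gate $g$ outputs 1 on $\mathcal P_g$, and 0 on $D(R,y)$ for $y\in\mathcal Y_g$.*
2. *If $g=g_1\wedge g_2$, then $\mathcal P_g\subseteq\mathcal P_{g_1}\cap\mathcal P_{g_2}$ and $\mathcal Y_g\subseteq\mathcal Y_{g_1}\cup\mathcal Y_{g_2}$. If $g=g_1\vee g_2$, the same holds with $\cap$ and $\cup$ exchanged.*
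3. *Every member of $\mathcal P_g$ contains a core of $\mathcal P_g$. Every non-empty set $\mathcal Y_g\cap[\beta]$ has density at least $\varepsilon$.*
4. *At the output gate, $\emptyset$ is a core of $\mathcal P_g$, and $\mathcal Y_g\neq\emptyset$.*

**Proof:** A uniform ordering contains $j$ given pairs with probability at most $(N-j)!/N!\le(3/N)^j$. It follows that every set of density at least $2^{-d}$ has a core. Indeed, draw $\sigma$ uniformly from the set, and choose $\alpha$ to maximize $\Pr[\alpha\subseteq\sigma](N/6)^{|\alpha|}$. The maximum is at least 1 and at most $2^{d-|\alpha|}$, so $|\alpha|\le d$. By maximality, the members that contain $\alpha$ form a witness.

Process the gates in topological order. At an input or constant, start with the largest sets allowed by Statement 1. At any other gate, start with the largest sets allowed by Statement 2.

Keep those orderings that belong to some witness of some core. The discarded set has no core, so its density is below $2^{-d}$. For the tables, repeatedly discard the intersection of the current set with some $[\beta]$ whenever that intersection is non-empty and has density below $\varepsilon$. Each pattern is used at most once per gate. Statements 1–3 now hold.

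By induction, an ordering that is never discarded belongs to $\mathcal P_g$ whenever $g$ outputs 1 on it, and likewise for tables and the value 0. At the output, $\mathcal P_g$ therefore has density at least $1/2$, which makes it a witness for $\emptyset$. By (1), $\mathcal Y_g$ has density at least $1-q^{-d}$. □

### 4.3 Changing the Entries of a Table

We first show that, as long as only $d$ entries are inspected, a dense set of tables leaves almost all entries in $H$ unconstrained.

**Lemma 4.** *Fix a set $Y$ of tables of density at least $\varepsilon$ and a set $R$ with $N-k<|R|\le N$. Let $H$ be a uniform subset of $W\setminus R$ of size $N-|R|$. With probability at least $1-q^{-18d}$, there are $J\subseteq H$ with $|J|\le9d$ and a set $Y^*$ of tables of density at least $\varepsilon/2$ with the following property. If $y'$ differs from a member of $Y^*$ only on $H\setminus J$, then on every set of at most $d$ tolls, $y'$ coincides with some member of $Y$.*

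**Proof:** Call a set $Z$ of tables *local* if it is defined by a list of forbidden patterns. Let $Z^e$ consist of the tables that stay in $Z$ under every change of the entry $e$. This set is local too, since it is obtained by deleting $e$ from every forbidden pattern. For a local set $Z$ of density $z>0$, we claim that

$$\sum_{e\in W}\Big(1-\frac{|Z^e|}{|Z|}\Big)\le d\,|\Sigma|\ln(1/z).\tag{3}$$

This is an entropy version of the coding argument of Paturi, Pudlák and Zane [9]. Reveal the entries of a uniform $y\in Z$ in an independent random order. If $y\notin Z^e$, some forbidden pattern involves $e$ and matches $y$ on its other tolls. With probability at least $1/d$, the toll $e$ is revealed last among the tolls of this pattern. In that case, the earlier entries exclude one value of $y_e$, so its conditional entropy is at most $\ln(|\Sigma|-1)\le\ln|\Sigma|-1/|\Sigma|$. The chain rule gives

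$$\ln|Z|\le|W|\ln|\Sigma|-\frac1{d|\Sigma|}\sum_{e}\Pr[y\notin Z^e],$$

which is (3).

Start with the local set $Z\supseteq Y$ that forbids all patterns not occurring in $Y$. Draw the elements $e$ of $H$ one by one. If $|Z^e|\ge(1-\frac1{2k})|Z|$, replace $Z$ by $Z^e$. Otherwise, put $e$ into $J$. Let $Y^*$ be the final set. It is closed under changes on $H\setminus J$ and contained in the initial set, which gives the stated property. The density never drops below $\varepsilon(1-\frac1{2k})^k\ge\varepsilon/2$.

By (3), at any time at most $2kd|\Sigma|\ln(2/\varepsilon)=o(q^8)$ tolls would be put into $J$ if drawn. Each draw is uniform among at least $N$ tolls, so it enters $J$ with conditional probability at most $q^{-5}$. Hence $\Pr[|J|\ge9d]\le k^{9d}q^{-45d}=q^{-18d}$. □

### 4.4 Adding Pairs to a Core

We need Janson's version of Suen's inequality [12, Theorem 3]. Let finitely many indicator variables $I_i$ be the nodes of a graph such that any two disjoint sets of variables with no edge between them are independent. Let $\mu:=\sum_i\mathbb E I_i$, let $\Delta$ be the sum of $\mathbb E I_iI_j$ over all edges, and let $\delta$ be the largest sum of $\mathbb E I_j$ over the neighbors of one node. Then

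$$\Pr[\text{all }I_i=0]\le\exp\Big(-\min\Big\{\frac{\mu^2}{8\Delta},\frac{\mu}{6\delta},\frac\mu2\Big\}\Big).\tag{4}$$

**Lemma 5.** *Consider finitely many events $\mathcal E_i$ in a product space, where $\mathcal E_i$ has probability $p_i>0$ and depends only on the coordinates in $T_i$. Suppose that for every $i$, with $j$ drawn uniformly,*

$$\Pr_j[T_i\cap T_j\neq\emptyset]\le\eta\quad\text{and}\quad\mathbb E_j\Big[\mathbf 1_{T_i\cap T_j\neq\emptyset}\,\frac{\Pr[\mathcal E_j\mid\mathcal E_i]}{p_j}\Big]\le\eta.$$

*Then the probability that no event occurs is at most $\exp(-1/(6\eta))$.*

**Proof:** Take $M$ copies of every event. Intersect each copy of $\mathcal E_i$ with its own independent event of probability $(\min_jp_j)/p_i$. Join two distinct copies if their sets $T_i$ meet. All copies have the same probability, so the assumptions give $\delta\le\eta\mu$ and $\Delta\le\eta\mu^2/2$. Apply (4) and let $M\to\infty$. □

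The next lemma is the main step. Like the matching sunflower lemma of [5], it has to cope with tolls that occur in many members of a family, but with varying neighbors.

**Lemma 6.** *Fix $S$, a core $\alpha$ with a witness $\Omega$ of orderings of $S$, a profile $\ell$, and $J\subseteq S$ with $|J|\le9d$. For each $\sigma\in\Omega$, fix $\gamma_\sigma\subseteq\sigma\setminus\alpha$ with $|\gamma_\sigma|\le d$.*

*Let $H$ contain each toll of $S$ independently with probability $\rho$, let $R:=S\setminus H$, and let $y$ be an independent uniform table. With probability at least $1-\exp(-q)$, there are an ordering $\sigma\in\Omega$, a table $y'$ and a profile $\ell'$ such that*

1. *$y'$ differs from $y$ only on $H\setminus J$,*
2. *$\ell'$ agrees with $\ell$ on $\alpha$, and*
3. *$y'$ follows $\ell'$ on $\gamma_\sigma$.*

**Proof:** Call $0$, $N+1$ and the positions of $\alpha$ *old*. Two positions are *close* if their distance is at most $r:=d(k+2)q=o(q^5)$.

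*Step 1: Pruning the witness.* In every block that has a step of $\ell$ but no old position, move the step to the position of the block that is least likely to occur in $\gamma_\sigma$, for uniform $\sigma\in\Omega$. The resulting profile agrees with $\ell$ on $\alpha$, and we call it $\ell$ from now on. As $|\gamma_\sigma|\le d$ and blocks have length $q$, the probability that $\gamma_\sigma$ uses any of these steps is at most $d/q=o(1)$. Let $F$ be the set of the remaining steps. Then $|F|\le d$, and each of them shares a block with an old position.

Call a toll *special* if it does not occur in $\alpha$ and it either lies in $J$ or occurs in $\gamma_\sigma$ with probability above $q^{-2}$. The set $A$ of special tolls has size at most $9d+dq^2=o(q^3)$. By (2), the probability that $\sigma$ places a special toll close to an old position or to another special toll is at most

$$|A|(d+2)(2r+1)\frac6N+|A|^2\cdot2rN\Big(\frac6N\Big)^2=o(1).$$

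Remove the orderings of both kinds from $\Omega$. At least half of the orderings remain, and from now on $\sigma$ is uniform among them. Let $T_\sigma$ be the set of non-special tolls of $\gamma_\sigma$. For all $\gamma$ disjoint from $\alpha$ and all tolls $e$, we have

$$\Pr_\sigma[\gamma\subseteq\sigma]\le(12/N)^{|\gamma|}\qquad\text{and}\qquad\Pr_\sigma[e\in T_\sigma]\le2q^{-2}.\tag{5}$$

*Step 2: The events.* Given $\sigma$, sort the old positions together with the positions of $\gamma_\sigma$. Cut this list into *clusters* wherever two consecutive entries are more than $(k+2)q$ apart. A cluster is *tied* if it contains an old position.

Every position in a tied cluster is close to an old position, and all positions in an untied cluster are close to each other. Thus a tied cluster contains no special toll, and an untied cluster contains at most one. Every step of $\ell$ that occurs in $\gamma_\sigma$ lies in $F$, and hence in a tied cluster.

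Condition on arbitrary values of $H\cap A$ and of the entries of $y$ on $A$. This fixes the heights of both ends of every special toll. Let $\mathcal E_\sigma$ be the event that the following conditions hold.

- (a) For each $(p,e)\in\gamma_\sigma$ in a tied cluster, $e\in H$ if $p\in F$, and $\lambda_e=\ell(p)$ otherwise.
- (b) In each untied cluster with a special toll $x$, the tolls before $x$ have $\lambda_e=h(a_x)$, and the tolls after $x$ have $\lambda_e=h(b_x)$.
- (c) In each other untied cluster, all tolls have the same value $\lambda_e$.

This event depends only on the independent coordinates $(y_e,[e\in H])$ with $e\in T_\sigma$. Its probability $p_\sigma$ is a product. It has a factor $\rho$ for each condition $e\in H$, a factor $1/K$ for each prescribed $\lambda_e$, and a factor $K^{-(j-1)}$ for each cluster of type (c) with $j$ tolls.

*Step 3: One event suffices.* Suppose that $\mathcal E_\sigma$ holds. We change $y$ only on $T_\sigma\cap H$, which is disjoint from $J$. If such a toll $e$ has a position $p\in F$, set $y'_e:=(\ell(p-1),\ell(p)-\ell(p-1))$. Otherwise, set $y'_e:=(\lambda_e,0)$.

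For a cluster with first position $p$ and last position $p'$, define $\ell'$ on $\{p-1,\dots,p'\}\cap\{0,\dots,N\}$ as follows. In a tied cluster, it equals $\ell$. In case (b), it equals $h(a_x)$ before the position of $x$ and $h(b_x)$ from there on. In case (c), it equals the common value $\lambda_e$.

At least $k$ whole blocks lie strictly between two consecutive clusters. We can therefore join the pieces with at most one step in each of these blocks and no further steps. The result is a profile, and Statements 1–3 hold.

*Step 4: Some event occurs.* We verify the assumptions of Lemma 5. Fix $\sigma_0$ and let $T:=T_{\sigma_0}$. By (5),

$$\Pr_\sigma[T\cap T_\sigma\neq\emptyset]\le2dq^{-2}=o(1/q).\tag{6}$$

Given $\sigma$, the *leader* of a cluster of type (b) is its special toll. The leader of a cluster of type (c) is its first toll from $T$, if there is one. We *charge* every toll of $T\cap T_\sigma$ that is not a leader, in one of three ways:

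1. a factor $1/\rho$ if its position lies in $F$;
2. a factor $K$ if it has any other position in a tied cluster;
3. a factor $K$ if it lies in an untied cluster.

Let $\Phi(\sigma)$ be the product of the charges. Conditioned on any values of the coordinates in $T$, the event $\mathcal E_\sigma$ has probability at most $p_\sigma\Phi(\sigma)$. For (a) and (b), this is immediate. A cluster of type (c) with $j$ tolls, of which $i\ge1$ lie in $T$, has conditional probability at most $K^{-(j-i)}=K^{-(j-1)}K^{i-1}$, and exactly $i-1$ of its tolls are charged. Consequently,

$$\Pr[\mathcal E_\sigma\mid\mathcal E_{\sigma_0}]\le p_\sigma\Phi(\sigma).$$

The *record* of $\sigma$ lists the charged tolls, their kinds, and the leader of each toll of the third kind. Consider a record with $n_i$ tolls of kind $i$ and $u\le n_3$ distinct leaders. The leaders are uncharged, and none of these tolls occurs in $\alpha$. The number of ways to assign positions to them is at most

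$$d^{\,n_1}\big((d+2)(2r+1)\big)^{n_2}N^u(2r)^{n_3}.$$

By (5), each assignment has probability at most $(12/N)^{n_1+n_2+n_3+u}$. The leaders thus contribute a factor $12^u\le12^{n_3}$. A toll of the third kind has at most $|A|+d$ possible leaders. Summing over all non-empty records, we obtain

$$\mathbb E_\sigma\big[\Phi(\sigma)\,\mathbf 1_{\text{some toll is charged}}\big]\le(1+\xi)^d-1,$$

where

$$\xi:=\frac{12d}{\rho N}+\frac{12K(d+2)(2r+1)}{N}+\frac{288Kr(|A|+d)}{N}.$$

The first term equals $48d/q^3$, and the other two numerators are $o(q^{11})$. Hence $\xi=o(q^{-2})$ and $(1+\xi)^d-1=o(1/q)$. If no toll is charged, then $\Phi(\sigma)=1$, and (6) bounds the contribution of these orderings. So Lemma 5 applies with $\eta=1/(6q)$. Its bound $\exp(-q)$ holds for every outcome of the conditioning in Step 2. □

### 4.5 The Lower Bound

**Proof of Theorem 1:** Choose $S$ uniformly among the $N$-subsets of $W$. Put each toll of $S$ into $H$ independently with probability $\rho$, and let $R:=S\setminus H$. We first show that three properties hold simultaneously with positive probability.

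**(I)** *$|H|<k$.*

Since $\mathbb E|H|=k/4$, this fails with probability at most $1/4$.

**(II)** *The conclusion of Lemma 4 holds for every non-empty set $Y=\mathcal Y_g\cap[\beta]$.*

Condition on any $R$ for which (I) holds. This fixes the sets $\mathcal Y_g$, while by symmetry $H$ is a uniform subset of $W\setminus R$ of size $N-|R|$. By (1), Property (II) fails with probability at most $q^{-d}$.

For the third property, we make some choices that depend only on $S$. For every OR gate $g$ and core $\alpha$ of $\mathcal P_g$, fix a witness $\Omega$. For each $\sigma\in\Omega$, use Lemma 3 to fix a gate $g_\sigma$ feeding into $g$ and a core $\alpha_\sigma\subseteq\sigma$ of $\mathcal P_{g_\sigma}$. Let $\gamma_\sigma:=\alpha_\sigma\setminus\alpha$. Agreement on $\alpha$ divides the profiles into at most $K^{2d}$ classes, and we fix one representative $\ell$ of each.

**(III)** *For all these $(g,\alpha,\ell)$ and all $J\subseteq S$ with $|J|\le9d$, the tables $y$ for which the conclusion of Lemma 6 fails have density below $\varepsilon/2$.*

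Condition on $S$. There are $q^{O(d)}=\exp(o(q))$ tuples $(g,\alpha,\ell,J)$. By Lemma 6 and Markov's inequality, each violates (III) with probability at most $2\exp(-q)/\varepsilon=\exp(-q+o(q))$. So (III) fails with probability $o(1)$.

Fix $S$ and $H$ with all three properties. Call a gate $g$ *alive* if some table $y\in\mathcal Y_g$ follows some profile $\ell$ on some core $\alpha$ of $\mathcal P_g$. By Lemma 3, the output gate is alive with $\alpha=\emptyset$.

*An alive AND gate has an alive predecessor.* The set $\alpha$ is a core for both predecessors, and $y$ belongs to the set of tables of one of them.

*An alive OR gate has an alive predecessor.* We may assume that $\ell$ is the representative of its class. Let $\beta$ be the restriction of $y$ to the tolls of $\alpha$, and let $Y:=\mathcal Y_g\cap[\beta]$. Property (II) provides $J$ and $Y^*$. By (III), the conclusion of Lemma 6 holds for some member of $Y^*$, which yields $\sigma$, $y'$ and $\ell'$.

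By (II), some $y''\in Y$ coincides with $y'$ on the tolls of $\gamma_\sigma$, so $y''$ follows $\ell'$ on $\gamma_\sigma$. It also follows $\ell'$ on $\alpha$, because it extends $\beta$ and $\ell'$ agrees with $\ell$ on $\alpha$. Since $\alpha_\sigma\subseteq\alpha\cup\gamma_\sigma$ and $y''\in\mathcal Y_g\subseteq\mathcal Y_{g_\sigma}$, the gate $g_\sigma$ is alive.

*No input or constant is alive.* An alive gate outputs 1 on some ordering of $S$ and 0 on $D(R,y)$, so it is not a constant. It is not a bit $[f\notin req]$ either, since every ordering of $S$ uses all of $R$. All tolls are possible in $D(R,y)$, so it must be the bit $[f\in pos]$ of a link $f$ whose ends have different heights.

Let $f=\{b_e,a_{e'}\}$. In every member of a witness for $\alpha$, the toll $e$ directly precedes $e'$. If neither toll occurred in $\alpha$, then (2) would give $1\le N(6/N)^2$, which is false. So one of them occurs in $\alpha$. The other then has the same position throughout the witness, and by (2) it occurs in $\alpha$ as well. Thus $(p,e),(p+1,e')\in\alpha$ for some $p$, and $h(b_e)=\ell(p)=h(a_{e'})$, a contradiction.

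Similarly, $f=\{v_1,a_e\}$ forces $(1,e)\in\alpha$ and $h(a_e)=0$, while $f=\{b_e,v_n\}$ forces $(N,e)\in\alpha$ and $h(b_e)=k$. In both cases, the ends of $f$ have equal height.

Following alive gates from the output must end at an input or a constant, which is impossible. Hence the circuit has more than $2^{d-1}$ gates, where $d=\Omega(n^{1/13}/\log^2n)$. The bound for decompositions follows from Lemma 1 with $\tau=1$. □

Branching does not make up for the missing filtering. Theorem 1 and Lemma 1 give:

**Corollary 1.** *On the graphs of Theorem 1, every decomposition of polynomial size has a domain with $L^+(D)\ge B$ on which every search tree has $2^{\Omega(n^{1/13}/\log^3n)}$ leaves.*

By Proposition 1, this applies in particular to a search that maintains relaxed $L_1$-consistency at every choice point. With the refinement, the same domain fails at the root after one shortest-path computation, which takes linear time for costs in $\{0,1\}$.

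Neither zero costs nor large degrees are essential.

**Corollary 2.** *For infinitely many $n$, there is an undirected graph with $n$ nodes, unit costs and maximum degree three on which, for a suitable bound, capturing $L^+$ requires size $2^{\Omega(n^{1/39}/\log^2n)}$.*

**Proof:** Replace each node of the graph above by a path with one node per incident edge, and choose the new source and sink on the paths of $v_1$ and $v_n$. Let $M-1=O(N^2)$ be the number of edges that are not tolls. Subdivide each toll into $M$ edges, give all edges cost 1, and use the bound $M(N+1)$. The new graph has $O(N^3)$ nodes.

Take a circuit that checks $L^+$ on it. Give all edges of a subdivided toll the two bits of that toll, and set both bits to 1 on the paths that replace nodes. An admissible path of the old graph becomes a domain that contains a simple path of length at most $MN+M-1$. By monotonicity, the circuit accepts it.

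A simple source-sink path uses each subdivided toll entirely or not at all. So a domain with $L^+\ge N+1$ becomes one with $L^+\ge M(N+1)$, and the circuit rejects it. We have obtained a circuit that checks $L^+$ on the old graph, and Theorem 1 and Lemma 1 apply. □

## 5 Decompositions on Directed Graphs

On acyclic graphs, all paths meet the required arcs in the same order. This allows a construction similar to the known encodings of decision diagrams [1].

**Proposition 2.** *On directed acyclic graphs, unit propagation achieves GAC on a decomposition of polynomial size. In particular, this decomposition captures $L^+$.*

**Proof:** Fix to 0 and delete all arcs that lie on no source-sink path, and number the nodes topologically. Call an arc $(i,j)$ *usable* if it is possible and no other required arc leaves a node $i'$ with $i\le i'<j$. This is a conjunction of input bits.

For any source-sink path, the tail of each remaining arc lies in the interval $[i,j)$ of exactly one arc $(i,j)$ of the path. Hence the path satisfies $req\subseteq P\subseteq pos$ iff all its arcs are usable. The Bellman–Ford circuit on the usable arcs therefore decides whether the domain contains an admissible path. Apply Lemma 2 to the relaxation that equals the true optimum. □

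With cycles, the lower bound returns. Orient the edges of Section 4.1 as $(v_1,a_e)$, $(a_e,b_e)$, $(b_e,a_f)$ and $(b_e,v_n)$. Every ordering is still an admissible path, and $L^+(D(R,y))$ cannot decrease. As the proof of Theorem 1 uses no other inputs, we obtain:

**Theorem 2.** *Theorem 1 and Corollary 1 also hold for directed graphs with costs in $\{0,1\}$.*

## 6 Conclusion

Table 1 collects the results. Decompositions of polynomial size reach the consistency level $L_1$ of [11]. On general graphs they cannot also account for the joint cost of the required edges as $L^+$ does, although a propagator needs only one shortest-path computation for it.

| Graph type | Relaxed $L_1$-consistency | Capturing $L^+$ |
|---|---|---|
| directed acyclic | polynomial | polynomial (even GAC) |
| undirected | polynomial | $2^{\Omega(n^{1/13}/\log^2n)}$ |
| undirected, unit costs, degree $\le3$ | polynomial | $2^{\Omega(n^{1/39}/\log^2n)}$ |
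| directed | polynomial | $2^{\Omega(n^{1/13}/\log^2n)}$ |

**Table 1.** Worst-case size of decompositions for polynomially bounded non-negative integer costs.

We have not optimized the exponents, which are smaller than those known for matching [5]. Corollary 1 concerns tree search and makes no claim about clause learning. Finally, $L^+(D)\le cost(req)+c_D$, and each summand can be compared with $B$ by a small monotone circuit. Polynomial size therefore suffices to refute all domains with $L^+(D)\ge2B$. We leave open whether the factor 2 can be replaced by every constant greater than 1.
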